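# Variation inequalities for a Halpern-type method for split equality inclusions in $p$-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Halpern-type iteration of Jolaoso, Ogbuisi and Mewomo for the consistent problem $0\in T_1x$, $0\in T_2y$, $Ax=By$. Here $A,B$ are bounded linear operators and $T_1,T_2$ are maximal monotone operators on smooth $p$-uniformly convex Banach spaces. For anchoring weights $(n+1)^{-\nu}$, $0<\nu\le1$, and bounded self-adaptive stepsizes, we strengthen strong convergence to a uniform inequality. The Cesàro means of the iterates have $p$-variation at most $CR$, where $R$ bounds the norms of the anchor, the starting point and one solution. Hence they make $O((R/\varepsilon)^p)$ jumps of size $\varepsilon$. The iterates themselves satisfy the corresponding inequality over lacunary blocks. A backtracking variant with weighted means uses neither operator norms nor geometric constants, and its constant $C$ is independent of all four operators. In $\ell_p$ and $L_p$, the bound is optimal up to a constant among convergent deterministic resolvent methods. In any reflexive, smooth, strictly convex space, a jump bound $O(\varepsilon^{-r})$, $r\ge2$, for such a method forces an equivalent $r'$-uniformly convex norm for every $r'>r$.

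*Keywords:* Split equality problem, variational inclusion, Bregman distance, $p$-variation, metastability, Banach spaces.

*2020 MSC:* 47H05, 47J25, 46B20, 65K10.

## 1. Introduction

Fix $2\le p<\infty$ and put $q=p/(p-1)$. The duality mapping of a real Banach space $E$ is

$$J_p^E x=\{x^*\in E^*:\langle x^*,x\rangle=\|x\|^p,\ \|x^*\|=\|x\|^{p-1}\}.$$

When $E$ is reflexive, smooth and strictly convex, it is a bijection with inverse $J_q^{E^*}$. Each maximal monotone operator $T:E\to2^{E^*}$ then has single-valued, everywhere defined resolvents $R_{\lambda T}=(J_p^E+\lambda T)^{-1}J_p^E$, $\lambda>0$.

Let $T_i:E_i\to2^{E_i^*}$, $i=1,2$, be maximal monotone, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded and linear. The split equality variational inclusion problem asks for a point of

$$\Gamma=\{(x,y):0\in T_1x,\ 0\in T_2y,\ Ax=By\}.\tag{1.1}$$

It extends Moudafi's split equality problem [16] and was studied in Hilbert spaces by Guo, He and Chen [5]. Stepsizes that avoid operator norms were introduced for split feasibility by López et al. [15].

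Jolaoso, Ogbuisi and Mewomo [7] considered (1.1) when $\Gamma\neq\emptyset$ and all three spaces are $p$-uniformly convex and uniformly smooth. Their method is (3.1) below with $\gamma_n\equiv1$, an anchor $(u,v)$, and weights satisfying $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Whenever $\psi_n=J_p^{E_3}(Ax_n-By_n)$ is nonzero, the stepsize satisfies

$$t_n>\epsilon,\qquad t_n^{q-1}<\frac{q\|Ax_n-By_n\|^p}{C_q\|A^*\psi_n\|^q+Q_q\|B^*\psi_n\|^q}-\epsilon,\tag{1.2}$$

where $\epsilon>0$ is fixed and $C_q,Q_q$ are smoothness constants of $E_1^*,E_2^*$. Theorem 3.1 of [7] asserts strong convergence. The limit printed there must be replaced by the Bregman projection of $(u,v)$ onto $\Gamma$; see Example 4.1. Later papers such as [4, 18] prove strong convergence for related problems with further constraints.

Strong convergence alone gives no uniform control of the sequence, and the example $T_1x=\delta x$ on the real line, with $\delta$ small, shows that no rate holds for all data. For Halpern's iteration two substitutes are known.

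- *Residual bounds* [3, 13]. These do not by themselves control the distance between iterates that are far apart in time.
- *Rates of metastability*, which locate a long interval on which the sequence is nearly constant. Kohlenbach [10] obtained them in Hilbert spaces, and Pischke and Kohlenbach [19] obtained them for Bregman iterations. The latter is the closest quantitative work that we know.

A bound on the number of jumps is stronger information than metastability [11], and a variation bound is stronger still. A sequence $(z_n)$ *makes $N$ jumps of size $\varepsilon$* if $\|z_{j_k}-z_{i_k}\|\ge\varepsilon$ for some $i_1<j_1\le i_2<\dots\le i_N<j_N$. In that case $N\le V_p(z_n)^p/\varepsilon^p$, where

$$V_p(z_n)=\sup_{n_1<n_2<\cdots}\Big(\sum_k\|z_{n_{k+1}}-z_{n_k}\|^p\Big)^{1/p}$$

is the *$p$-variation*. Our model is the following linear result.

**Theorem 1.1** (Jones, Ostrovskii and Rosenblatt [9]). *There is an absolute constant $C$ such that $V_2\big(\frac1n\sum_{k<n}U^kx\big)\le C\|x\|$ for every linear contraction $U$ on a Hilbert space and every vector $x$.*

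Avigad and Rute [2] proved the $p$-variation analogue in $p$-uniformly convex spaces for linear operators that are power bounded from above and below. Such a bound is also implicit in two nonlinear schemes: the path of regularized solutions [6, 10] and the shrinking projection method [24]. The first requires solving a coupled inclusion for each parameter value. The second requires projecting onto an intersection of more and more sets.

We prove a variation inequality for the explicit iteration of [7], and we know of no earlier one for a Bregman iteration of Halpern type. The spaces $E_1,E_2$ need only be smooth and $p$-uniformly convex, and $E_3$ is arbitrary. The result covers every bounded choice of stepsizes in (1.2), with $\alpha_n=(n+1)^{-\nu}$, $0<\nu\le1$. It also covers a backtracking rule for which the bound is independent of $A,B,T_1,T_2$.

The full variation bound concerns means of the iterates, while the iterates themselves are controlled over lacunary blocks. We do not treat arbitrary weights or unbounded stepsizes. Finally, we show that the bound is optimal in $\ell_p$ and $L_p$ among deterministic resolvent methods, and that convexity of power type is necessary up to renorming and an arbitrarily small loss in the exponent.

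## 2. Preliminaries

A Banach space is *$p$-uniformly convex* if its modulus of convexity is at least $c\varepsilon^p$ for some $c>0$. Let $E_1,E_2$ be smooth and $p$-uniformly convex. Give $E=E_1\times E_2$ the norm $(\|x\|^p+\|y\|^p)^{1/p}$, and write

$$J=J_p^{E_1}\times J_p^{E_2},\qquad T=T_1\times T_2,\qquad L(x,y)=Ax-By.$$

Then $J=J_p^E$, the operator $T$ is maximal monotone, and $\Gamma=T^{-1}(0)\cap\ker L$ is closed and convex. The Bregman distance is

$$D(a,b)=\tfrac1q\|a\|^p-\langle Ja,b\rangle+\tfrac1p\|b\|^p .$$

It satisfies the three-point identity

$$D(a,c)=D(a,b)+D(b,c)+\langle Ja-Jb,b-c\rangle.\tag{2.1}$$

If $Jz=\alpha Ja+(1-\alpha)Jb$, two applications of (2.1) give

$$D(z,w)=\alpha[D(a,w)-D(a,z)]+(1-\alpha)[D(b,w)-D(b,z)].\tag{2.2}$$

By Xu's inequality [25], there is $\tau>0$ such that

$$\tau\|a-b\|^p\le D(a,b),\qquad\text{and hence}\qquad \tau\|a-b\|^{p-1}\le\|Ja-Jb\|.\tag{2.3}$$

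Assume $\Gamma\ne\emptyset$, fix $z_0\in E$, and put $h=D(z_0,\cdot)$. This function is convex, with gradient $Jz-Jz_0$ at $z$. Its unique minimizer on $\Gamma$ is the Bregman projection $z^\dagger=\Pi_\Gamma z_0$.

Fix $\lambda>0$ and let $F=\lambda T+L^*J_p^{E_3}L$. The second summand is the subdifferential of the continuous convex function $\frac1p\|L\cdot\|^p$, so $F$ is maximal monotone [22]. Clearly $\Gamma\subset F^{-1}(0)$. Conversely, if $0\in Fz$, monotonicity of $T$ between $z$ and a point of $\Gamma$ gives $\|Lz\|^p\le0$. Hence $F^{-1}(0)=\Gamma$. For $r>0$ define

$$w(r)=R_{rF}z_0,\qquad \pi(r)=h(w(r)),\qquad \rho(r)=\|Lw(r)\|.$$

This path is used only in the analysis. In Hilbert spaces, part (b) of the next lemma without the term in $\rho$ goes back to Halpern [6]; see also [10].

**Lemma 2.1.** *Let $H=h(z^\dagger)$. Then:*

(a) *$\pi(r)+r\rho(r)^p\le H$ for all $r>0$.*

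(b) *$D(w(r),w(r'))+r|\rho(r)-\rho(r')|^p\le\pi(r')-\pi(r)$ whenever $r<r'$.*

(c) *$w(r)\to z^\dagger$ as $r\to\infty$.*

(d) *The numbers $\delta_j=\pi(2^{j+1})-\pi(2^j)$ and $\mu_j=\sup\{r\rho(r)^p:2^j\le r\le2^{j+1}\}$, $j\in\mathbb Z$, satisfy*

$$\sum_j\delta_j\le H,\qquad \sum_j\mu_j\le2(1-2^{-1/p})^{-p}H.$$

*Proof.* Write $w=w(r)$ and $w^*=(Jz_0-Jw)/r\in Fw$. For $z^*\in Fz$, monotonicity of $T$ and $p\ge2$ give

$$\langle w^*-z^*,w-z\rangle\ge(\|Lw\|^{p-1}-\|Lz\|^{p-1})(\|Lw\|-\|Lz\|)\ge\big|\|Lw\|-\|Lz\|\big|^p.\tag{2.4}$$

By (2.1),

$$I:=r\langle w^*,w-z\rangle=h(z)-h(w)-D(w,z).$$

The choice $z=z^\dagger$, $z^*=0$ proves (a).

Now take $z=w(r')$ and $z^*=(Jz_0-Jz)/r'$. Then

$$r'\langle z^*,w-z\rangle=I+\langle Jw-Jz,w-z\rangle\ge I.$$

Thus (2.4) yields $|\rho(r)-\rho(r')|^p\le(1/r-1/r')I$. It follows that $I\ge r|\rho(r)-\rho(r')|^p$, which is (b).

By (a), (b) and (2.3), $w(r)$ converges as $r\to\infty$. Since $w^*\to0$, the limit lies in $F^{-1}(0)=\Gamma$. Its $h$-value is at most $H$, so it equals $z^\dagger$.

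The first sum in (d) telescopes. Since $\rho(r)\to0$ by (a), part (b) gives $\rho(r)\le\sum_{i\ge j}(2^{-i}\delta_i)^{1/p}$ for $2^j\le r\le2^{j+1}$. Therefore

$$\mu_j^{1/p}\le2^{1/p}\sum_{k\ge0}2^{-k/p}\delta_{j+k}^{1/p},$$

and Minkowski's inequality completes the proof. □

The lower bounds use a notion from online learning. Let $X$ be a Banach space with closed unit ball $B_X$, and let $N\le\infty$. For a sign sequence $\sigma$, let $\sigma|k$ denote its first $k$ terms. A positive sequence $(\varepsilon_k)$ of length $N$ is *shattered in $X$* if there are $x^*_\omega\in B_{X^*}$ and $c_\omega\in\mathbb R$, indexed by finite sign strings $\omega$, such that for every $\sigma\in\{\pm1\}^N$ some $x\in B_X$ satisfies

$$\sigma_k\big(\langle x^*_{\sigma|k-1},x\rangle-c_{\sigma|k-1}\big)\ge\varepsilon_k\quad\text{for all }k.\tag{2.5}$$

Let $\operatorname{fat}(\varepsilon)$ be the supremum of the lengths of shattered sequences with all terms equal to $\varepsilon/2$. Put

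$$\mathcal R_n=\sup\ \mathbb E\Big\|\frac1n\sum_{k=1}^n\sigma_kx^*_{\sigma|k-1}\Big\|,$$

where the signs are independent and uniform, and the supremum is over all families $(x^*_\omega)$ in $B_{X^*}$.

**Lemma 2.2** (Rakhlin, Sridharan and Tewari [21]). *There is an absolute constant $c$ such that, for all $n$ and $0<\alpha\le1$,*

$$\mathcal R_n\le c\alpha+\frac{c}{\sqrt n}\int_\alpha^1\sqrt{\operatorname{fat}(\varepsilon)\log(2en/\varepsilon)}\,d\varepsilon .$$

**Lemma 2.3** (Pisier [20]; see [23] for this form of the hypothesis). *If $r\ge2$ and $\mathcal R_n=O(n^{-1/r})$, then $X$ has an equivalent $r'$-uniformly convex norm for every $r'>r$.*

## 3. Main result

**Theorem 3.1.** *Let $E_1,E_2$ be smooth $p$-uniformly convex real Banach spaces, and let $E_3$ be any real Banach space. Let $A,B,T_1,T_2$ be as in (1.1), with $\Gamma\ne\emptyset$. Fix $\lambda>0$, $\nu\in(0,1]$, an anchor $z_0=(u,v)$ and a starting point $z_1=(x_1,y_1)$. Let $\gamma_0=1$ and $\gamma_n\in(0,1]$, and put*

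$$s_n=\gamma_0+\dots+\gamma_{n-1},\qquad \alpha_n=\gamma_ns_{n+1}^{-\nu}.$$

*Generate $z_n=(x_n,y_n)$ and $\hat z_n=(u_n,v_n)$ by*

$$\begin{cases}
\psi_n\in J_p^{E_3}(Ax_n-By_n),\\
u_n=R_{\lambda\gamma_nT_1}J_q^{E_1^*}(J_p^{E_1}x_n-t_nA^*\psi_n),\\
v_n=R_{\lambda\gamma_nT_2}J_q^{E_2^*}(J_p^{E_2}y_n+t_nB^*\psi_n),\\
z_{n+1}=J^{-1}(\alpha_nJz_0+(1-\alpha_n)J\hat z_n).
\end{cases}\tag{3.1}$$

*Write $d_n=D(z_n,\hat z_n)+t_n\langle\psi_n,L\hat z_n\rangle$, and assume:*

(i) *$s_n\to\infty$;*

(ii) *for some $\kappa\ge1$ and all $n$, we have $0\le t_n\le\kappa\gamma_n$ and $\gamma_n(\|Lz_n\|^p+\|L\hat z_n\|^p)\le\kappa d_n$.*

*Let $\bar z_n=s_n^{-1}\sum_{k=1}^n\gamma_{k-1}z_k$ and $R=\max\{\|z_0\|,\|z_1\|,\operatorname{dist}(0,\Gamma)\}$. Then the following hold, with $C$ depending only on $p,\tau,\nu,\kappa$.*

(a) *Both $z_n$ and $\bar z_n$ converge strongly to $\Pi_\Gamma(u,v)$.*

(b) *If $s_{n_{k+1}}\ge2s_{n_k}$ for all $k$, then*

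$$\sum_k\ \max_{n_k\le i,j\le n_{k+1}}\|z_i-z_j\|^p\le CR^p.$$

(c) *$V_p(\bar z_n)^p\le CR^p$. In particular, $(\bar z_n)$ makes at most $C(R/\varepsilon)^p$ jumps of size $\varepsilon$.*

(d) *If $\nu=1$, then $\sum_n\gamma_n\|Ax_n-By_n\|^p\le CR^p$.*

Corollary 3.2 gives two stepsize rules that guarantee (i) and (ii).

*Proof.* The proof has five steps. Throughout, $C$ depends only on $p,\tau,\nu,\kappa$ and may change from line to line.

**STEP 1: The iterates are bounded.** By (3.1), there is $\hat z_n^*\in T\hat z_n$ with

$$Jz_n-J\hat z_n=t_nL^*\psi_n+\lambda\gamma_n\hat z_n^*.$$

For every $w\in E$, identities (2.1) and (2.2) give

$$D(\hat z_n,w)=D(z_n,w)-d_n+t_n\langle\psi_n,Lw\rangle-\lambda\gamma_n\langle\hat z_n^*,\hat z_n-w\rangle,\tag{3.2}$$

$$D(z_{n+1},w)\le(1-\alpha_n)D(\hat z_n,w)+\alpha_n\big(h(w)-h(z_{n+1})\big).\tag{3.3}$$

Take $w\in\Gamma$ with $\|w\|\le R$. Then $h(w)$ and $D(z_1,w)$ are at most $2R^p$. Since $d_n\ge0$, induction gives $D(\hat z_n,w)\le D(z_n,w)\le2R^p$. Also $H\le2R^p$. By (2.3) and Lemma 2.1(a), all the points $z_n$, $\hat z_n$ and $w(r)$ have norm at most $CR$.

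Consequently $\|Jz_{n+1}-J\hat z_n\|\le C\alpha_nR^{p-1}$, so $\|z_{n+1}-\hat z_n\|\le CR\alpha_n^{1/(p-1)}$ by (2.3). On the ball containing these points, $h$ has Lipschitz constant at most $CR^{p-1}$. Hence

$$|h(z_{n+1})-h(\hat z_n)|\le CR^p\alpha_n^{1/p}.\tag{3.4}$$

**STEP 2: We compare one iteration with a point of the path.** Fix $r>0$ and let $w=w(r)$. Write

$$(Jz_0-Jw)/r=\lambda w^*+L^*\psi,\qquad w^*\in Tw,\quad \psi\in J_p^{E_3}(Lw).$$

Monotonicity of $T$ and convexity of $h$ give

$$\begin{aligned}
-\lambda\langle\hat z_n^*,\hat z_n-w\rangle
&\le\langle\psi,L\hat z_n-Lw\rangle+\tfrac1r\langle Jw-Jz_0,\hat z_n-w\rangle\\
&\le\rho(r)^{p-1}\|L\hat z_n\|+\tfrac1r\big(h(\hat z_n)-\pi(r)\big).
\end{aligned}$$

By Young's inequality and (ii),

$$t_n\|Lz_n\|^{p-1}\rho(r)+\gamma_n\rho(r)^{p-1}\|L\hat z_n\|\le\tfrac12d_n+C\gamma_n\rho(r)^p.$$

Insert these estimates in (3.2), and then use (3.3) and (3.4). For all $n$ and $r$ we obtain

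$$\begin{aligned}
D(z_{n+1},w(r))\le{}&(1-\alpha_n)\big[D(z_n,w(r))-\tfrac12d_n\big]\\
&+\Big(\alpha_n-\frac{(1-\alpha_n)\gamma_n}{r}\Big)\big(\pi(r)-h(\hat z_n)\big)\\
&+C\gamma_n\rho(r)^p+CR^p\alpha_n^{1+1/p}.
\end{aligned}\tag{3.5}$$

**STEP 3: The distance to the path is summable over dyadic blocks.** We find numbers $\beta_\ell\ge0$ such that

$$D(z_n,w(s_n^\nu))\le\beta_\ell\quad\text{if }2^\ell\le s_n<2^{\ell+1},\qquad\sum_{\ell\ge0}\beta_\ell\le CR^p.\tag{3.6}$$

*Case 1: $\nu<1$.* Here the weights vary slowly, and we follow the path as in [6]. Fix $N$ and put

$$S=s_N,\qquad r=S^\nu,\qquad b=(1-\nu)/2,\qquad c=\min\{b,\nu/p\}.$$

We claim that

$$D(z_N,w(r))\le C\big(r\rho(r)^p+R^pS^{-c}\big).\tag{3.7}$$

If $S^b<4$, this follows from Step 1. Otherwise, let $m$ be the last index with $s_m\le S-S^{1-b}$. For $m\le n<N$ we have $S-S^{1-b}<s_{n+1}\le S$, so

$$(1-S^{-b})\alpha_n\le\gamma_n/r\le\alpha_n\le2S^{-\nu}.$$

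The coefficient of $\pi(r)-h(\hat z_n)$ in (3.5) therefore lies in $[0,\alpha_n(\alpha_n+S^{-b})]$, and

$$D(z_{n+1},w(r))\le(1-\alpha_n)D(z_n,w(r))+C\alpha_n\big(r\rho(r)^p+R^pS^{-c}\big).$$

Moreover, $\sum_{n=m}^{N-1}\alpha_n\ge(S-s_m)/r\ge S^b$. Iterating from $m$ to $N$ proves (3.7), because the initial distance contributes at most $CR^p\exp(-S^b)$.

Thus we may take $\beta_\ell=C(\mu_j+\mu_{j+1}+R^p2^{-c\ell})$ with $j=\lfloor\nu\ell\rfloor$. Each $j$ arises from at most $1+1/\nu$ values of $\ell$, so Lemma 2.1(d) gives (3.6).

*Case 2: $\nu=1$.* Now the term containing $h(\hat z_n)$ is no longer a small error. We eliminate it by using two different points of the path. Multiplying (3.5) by $s_{n+1}$ gives

$$\begin{aligned}
&s_{n+1}D(z_{n+1},w(r))-s_nD(z_n,w(r))+\tfrac12s_nd_n\\
&\qquad\le\gamma_n\Big(1-\frac{s_n}r\Big)\big(\pi(r)-h(\hat z_n)\big)+C\gamma_ns_{n+1}\rho(r)^p+CR^p\gamma_ns_{n+1}^{-1/p}.
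\end{aligned}$$

Define $\eta=0$ on $[0,1)$ and $\eta=h(\hat z_n)$ on $[s_n,s_{n+1})$. Given a real number $S\ge1$, choose $N$ with $s_N\le S<s_{N+1}$, and let $r\in\{S,S/4\}$. We sum the last inequality over $n<N$.

Since $\gamma_n\le1$ and $|\pi(r)-\eta|\le CR^p$, the sum of the first terms on the right differs from $\int_0^S(1-s/r)(\pi(r)-\eta(s))\,ds$ by at most $CR^p$. Also $s_N\ge S/2$, $D(z_1,w(r))\le CR^p$, and

$$\sum_{n<N}\gamma_ns_{n+1}\le S^2,\qquad\sum_{n<N}\gamma_ns_{n+1}^{-1/p}\le qS^{1-1/p}.$$

For $2^\ell\le S<2^{\ell+1}$, put $\chi(S)=\chi_\ell=\mu_\ell+\mu_{\ell-2}+R^p2^{-\ell/p}$. Then $\sum_{\ell\ge0}\chi_\ell\le CR^p$, and division by $S$ yields

$$\frac12D(z_N,w(r))+\frac1{2S}\sum_{n<N}s_nd_n\le\frac1S\int_0^S\Big(1-\frac sr\Big)\big(\pi(r)-\eta(s)\big)ds+C\chi(S).\tag{3.8}$$

Introduce the averages

$$M(S)=\frac1S\int_0^S\eta(s)\,ds,\qquad K(S)=\frac2{S^2}\int_0^S(S-s)\eta(s)\,ds.$$

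The function $K$ is continuously differentiable, $K(1)=0$, and

$$SK'=2(M-K),\qquad \frac1{S^2}\int_0^Ss\,\eta(s)\,ds=M-\tfrac12K.$$

For $r=S$, inequality (3.8) becomes

$$D(z_N,w(S))+\frac1S\sum_{n<N}s_nd_n\le\pi(S)-K(S)+C\chi(S).\tag{3.9}$$

For $r=S/4$, the integral term in (3.8) equals $3M-2K-\pi(S/4)$, and the left side is nonnegative. Hence

$$K(S)+\tfrac32SK'(S)\ge\pi(S/4)-C\chi(S).$$

After multiplication by $\frac23S^{-1/3}$, the left side becomes $(S^{2/3}K)'$. Integrating from $1$ to $S$ and using $\pi\le H$, we find

$$\pi(S)-K(S)\le HS^{-2/3}+\frac23\int_1^S\Big(\frac sS\Big)^{2/3}\big[\pi(S)-\pi(s/4)+C\chi(s)\big]\frac{ds}s.$$

Note that $HS^{-2/3}\le2\chi(S)$. Splitting the integral into dyadic intervals shows that, for $2^\ell\le S<2^{\ell+1}$, the right side of (3.9) is at most

$$\beta_\ell:=C\sum_{j=0}^\ell2^{-2(\ell-j)/3}\Big(\chi_j+\sum_{i=j-2}^{\ell}\delta_i\Big).$$

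Substituting $k=\ell-j$ gives

$$\sum_{\ell\ge0}\beta_\ell\le C\sum_{k\ge0}2^{-2k/3}\Big(\sum_{j\ge0}\chi_j+(k+3)H\Big)\le CR^p.$$

Taking $S=s_n$ in (3.9) proves (3.6).

**STEP 4: We prove (a), (b) and (d).** Since $\beta_\ell\to0$, Lemma 2.1(c), (2.3) and (3.6) give $z_n\to z^\dagger$. Since $s_n\to\infty$, also $\bar z_n\to z^\dagger$. This proves (a).

For (b), let $\mathcal I_k$ be the set of $\ell$ for which $[2^\ell,2^{\ell+1})$ meets $[s_{n_k},s_{n_{k+1}}]$. By Lemma 2.1(b) and (3.6),

$$\tau\max_{n_k\le i,j\le n_{k+1}}\|z_i-z_j\|^p\le3^{p-1}\Big(\pi(s_{n_{k+1}}^\nu)-\pi(s_{n_k}^\nu)+2\sum_{\ell\in\mathcal I_k}\beta_\ell\Big).$$

Each dyadic interval contains at most one $s_{n_k}$, so each $\ell$ belongs to at most two sets $\mathcal I_k$. Summation over $k$ proves (b).

If $\nu=1$, apply (3.9) with $S=2^{\ell+2}$. The sum of $d_n$ over the indices with $2^\ell\le s_n<2^{\ell+1}$ is then at most $4\beta_{\ell+2}$. Thus $\sum_nd_n\le CR^p$, and (ii) gives (d).

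**STEP 5: We prove (c).** Put $s_0=0$. For $s\in(s_{n-1},s_n]$, define

$$f(s)=w(s_n^\nu),\qquad g(s)=z_n-w(s_n^\nu).$$

Let $\bar f(S)=\int_0^1f(\theta S)\,d\theta$, and define $\bar g$ in the same way. Then $\bar z_n=\bar f(s_n)+\bar g(s_n)$.

For each $\theta\in(0,1]$, Lemma 2.1(b) gives $V_p(f(\theta s_n))^p\le H/\tau$. By Minkowski's inequality, $V_p(\bar f(s_n))^p\le H/\tau$.

For $\bar g$ we separate long and short increments, as is customary in ergodic theory [8]. Put

$$c_\ell=\big((\beta_\ell+\beta_{\ell+1})/\tau\big)^{1/p},\qquad \tilde c_\ell=2\sum_{j=0}^\ell2^{j-\ell}c_j .$$

Minkowski's inequality gives $\sum_\ell\tilde c_\ell^{\,p}\le CR^p$. By (3.6), $\|g\|\le c_0$ on $(0,1]$ and $\|g\|\le c_\ell$ on $[2^\ell,2^{\ell+1}]$. Hence $\|\bar g\|\le\tilde c_\ell$ on the latter interval. Since $\bar g'(S)=(g(S)-\bar g(S))/S$ away from the points $s_n$, the curve $\bar g$ has length at most $2\tilde c_\ell$ there.

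Now take any increasing sequence of points $s_{n_k}$. The increments of $\bar g$ inside the block $[2^\ell,2^{\ell+1})$ contribute at most $(2\tilde c_\ell)^p$ to the sum of $p$th powers. An increment from block $\ell$ to a later block $\ell'$ contributes at most $2^{p-1}(\tilde c_\ell^{\,p}+\tilde c_{\ell'}^{\,p})$. Each block is entered at most once and left at most once. Therefore

$$V_p(\bar g(s_n))^p\le2^{p+1}\sum_\ell\tilde c_\ell^{\,p}\le CR^p.$$

Since $V_p$ is a seminorm, (c) follows. □

**Corollary 3.2.** *In the setting of Theorem 3.1, conditions (i) and (ii), and hence conclusions (a)–(d), hold under either of the following rules.*

**Rule A.** *Take $\gamma_n\equiv1$, so that $\alpha_n=(n+1)^{-\nu}$ and $\bar z_n$ is the Cesàro mean. Put $a_n=J^{-1}(Jz_n-t_nL^*\psi_n)$. For fixed $0<\underline t\le\bar t$ and $\theta\in(0,1)$, suppose that*

$$\underline t\le t_n\le\bar t,\qquad D(a_n,z_n)\le\theta t_n\|Lz_n\|^p.$$

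*Then $C$ depends only on $p,\tau,\nu,\theta,\underline t,\bar t$ and an upper bound for $\|L\|$. This rule covers every bounded sequence of stepsizes satisfying (1.2).*

**Rule B.** *Take $t_n=\gamma_n$, where $\gamma_n$ is the first of the trial values $\gamma_{n-1},\gamma_{n-1}/2,\gamma_{n-1}/4,\dots$ for which the resulting point $\hat z_n$ satisfies*

$$\gamma_n\|L(\hat z_n-z_n)\|^p\le D(z_n,\hat z_n).\tag{3.10}$$

*Then $C$ depends only on $p,\tau,\nu$. At most $\lceil\log_2\max\{1,\|L\|^p/\tau\}\rceil$ trials are rejected in the entire run.*

*Proof.* Under Rule A, condition (i) is clear, and (2.1) gives

$$d_n=D(a_n,\hat z_n)-D(a_n,z_n)+t_n\|Lz_n\|^p\ge D(a_n,\hat z_n)+(1-\theta)t_n\|Lz_n\|^p.$$

Thus $\underline t\|Lz_n\|^p$, $\tau\|a_n-z_n\|^p$ and $\tau\|a_n-\hat z_n\|^p$ are all at most $d_n/(1-\theta)$. Condition (ii) now follows from

$$\|L\hat z_n\|\le\|Lz_n\|+\|L\|\big(\|z_n-a_n\|+\|a_n-\hat z_n\|\big).$$

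The constants in (1.2) are those of the inequality

$$\|\xi-\zeta\|^q\le\|\xi\|^q-q\langle\zeta,J_q^{E_1^*}\xi\rangle+C_q\|\zeta\|^q$$

in $E_1^*$ and of its analogue in $E_2^*$ [25]. These inequalities, together with (1.2) and $t_n\le\bar t$, give

$$D(a_n,z_n)\le\frac{t_n^q}q\big(C_q\|A^*\psi_n\|^q+Q_q\|B^*\psi_n\|^q\big)\le\frac{\bar t^{\,q-1}}{\bar t^{\,q-1}+\epsilon}\,t_n\|Lz_n\|^p.$$

When $Lz_n=0$, the value of $t_n$ does not affect the iteration. So Rule A applies with $\underline t=\epsilon$.

Under Rule B, (2.3) shows that (3.10) holds as soon as $\gamma_n\|L\|^p\le\tau$. This bounds the number of rejections and gives $\inf\gamma_n>0$, which implies (i). Put $\xi=\|Lz_n\|$ and $\zeta=\|L(\hat z_n-z_n)\|$. By (3.10) and Young's inequality,

$$d_n\ge\gamma_n(\zeta^p+\xi^p-\xi^{p-1}\zeta)\ge\frac{\gamma_n}p(\xi^p+\zeta^p)\ge\frac{\gamma_n}{p2^p}\big(\|Lz_n\|^p+\|L\hat z_n\|^p\big).$$

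Hence (ii) holds with $\kappa=p2^p$. □

We turn to optimality. The lower bounds already hold when $A$, $B$ and $T_2$ are zero, so that the task is to find a zero of $T_1$.

A *resolvent method* is any deterministic procedure of the following kind. At step $n$ it uses the earlier answers to choose $a_n\in E_1$ and $\lambda_n>0$, receives $R_{\lambda_nT_1}a_n$, and outputs a point $x_n$. Its memory and computing power are unrestricted. It is *convergent* if $x_n$ converges weakly to a zero of $T_1$ for every maximal monotone $T_1$ that has a zero. Both rules above give such methods, with outputs repeated during rejected trials. Call $T_1$ *normalized* if it is maximal monotone and has a zero of norm at most $2$.

**Theorem 3.3.** *Let $E_1$ be an infinite-dimensional, reflexive, smooth and strictly convex real Banach space, and fix a convergent resolvent method on $E_1$.*

(a) *Suppose that $E_1=\ell_p$ or $L_p[0,1]$, and let $\varepsilon_k>0$ satisfy $\sum_k\varepsilon_k^p\le1$. Then for some normalized $T_1$ there are indices with $n_k\ge2n_{k-1}$ and*

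$$\|x_{n_k}-x_{n_{k-1}}\|\ge\varepsilon_k/4\quad\text{for all }k\ge1.$$

*In particular, for some normalized $T_1$ the outputs have infinite $r$-variation for every $1\le r<p$.*

(b) *For every $N$, there is a normalized $T_1$ on which the method makes $N$ jumps of size $1/(8\sqrt N)$.*

(c) *Suppose that, for some $C_0$ and $r\ge2$, the method makes at most $C_0\varepsilon^{-r}$ jumps of size $\varepsilon$ for all $\varepsilon\in(0,1]$ and all normalized $T_1$. Then $E_1$ has an equivalent $r'$-uniformly convex norm for every $r'>r$.*

*Proof.* Take a unit vector $e_0$, and put

$$\xi=J_p^{E_1}e_0,\qquad X=\ker\xi,\qquad Px=x-\xi(x)e_0.$$

Then $P$ is a projection onto $X$ with $\|P\|\le2$.

**STEP 1: Shattered sequences force jumps.** Let $(\varepsilon_k)$ be shattered in $X$, with length $N\le\infty$. We construct a normalized $T_1$ and indices $n_k\ge2n_{k-1}$ such that $\|x_{n_k}-x_{n_{k-1}}\|\ge\varepsilon_k/4$ for each term $\varepsilon_k$. The construction combines a resisting oracle [17] with the mistake-tree argument of [14].

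While the method runs, we collect functions $\delta\varphi^2$, where $\delta>0$ and $\varphi$ is nonnegative, convex and Lipschitz. Let $G_n$ be the maximum of the functions collected before the $n$th answer. Start with $I_0=[0,1]$ and $n_0=1$, and follow three rules.

1. On the query $(a_n,\lambda_n)$, choose a nondegenerate closed interval $I_n\subset I_{n-1}$ that misses $\xi(a_n)$. Add a function with $\varphi=\operatorname{dist}(\xi(\cdot),I_n)$, and answer $b_n=R_{\lambda_n\partial G_n}a_n$.

2. When the output $x_{n_{k-1}}$ appears and $k\le N$, choose the sign $\sigma_k$ so that the affine function
$$f_k(x)=\varepsilon_k-\sigma_k\big(\langle x^*_{\sigma|k-1},Px\rangle-c_{\sigma|k-1}\big)$$
satisfies $f_k(x_{n_{k-1}})\ge\varepsilon_k$. Add a function with $\varphi=\max\{f_k,0\}$. Let $n_k$ be the first $n\ge2n_{k-1}$ with $f_k(x_n)\le\varepsilon_k/2$, if there is one.

3. For a function added after exactly $m$ answers, take $\delta$ so small that $\delta\varphi^2\le1$ on $mB_{E_1}$ and $\delta\varphi^2\le G_i(b_i)/2$ on $b_i+B_{E_1}$ for all $i\le m$.

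The third rule can be followed because $G_n(b_n)>0$. Indeed, if $G_n(b_n)=0$, then $0\le G_n(x)\le C\|x-b_n\|^2$ for some $C$, so $\partial G_n(b_n)=\{0\}$. The resolvent equation then gives $b_n=a_n$, contradicting $G_n(a_n)>0$.

Let $G=\sup_nG_n$. By the third rule, $G$ is convex and bounded on bounded sets, and it coincides with $G_n$ near $b_n$. Hence $T_1=\partial G$ is maximal monotone and $b_n=R_{\lambda_nT_1}a_n$ for all $n$. The run we have constructed is therefore the run of the method on $T_1$.

Choose $\xi_0\in\bigcap_nI_n$, and choose $x\in B_X$ satisfying (2.5) for the selected signs, extended arbitrarily if necessary. Then $G(x+\xi_0e_0)=0$. Thus $T_1$ is normalized and $T_1^{-1}(0)=\{G=0\}$.

Every $f_k$ that was introduced is nonpositive on this set. Weak convergence of the outputs therefore shows, inductively, that every $n_k$ exists. Since $f_k$ is $2$-Lipschitz, $\|x_{n_k}-x_{n_{k-1}}\|\ge\varepsilon_k/4$.

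**STEP 2: We deduce the three assertions.** For (a), choose disjointly supported unit vectors $e_0,e_1,e_2,\dots$. Then (2.5) holds with

$$x^*_{\sigma|k-1}=J_p^{E_1}e_k,\qquad c_{\sigma|k-1}=0,\qquad x=\sum_{k\ge1}\sigma_k\varepsilon_ke_k.$$

For the last assertion of (a), choose $(\varepsilon_k)$ outside every $\ell_r$ with $r<p$.

For (b), Dvoretzky's theorem provides $e_1,\dots,e_N\in X$ with

$$\tfrac12|c|_2\le\Big\|\sum_kc_ke_k\Big\|\le|c|_2\qquad(c\in\mathbb R^N).$$

Extend the functionals $\sum_ic_ie_i\mapsto c_k/2$ to elements of $B_{X^*}$. The vectors $N^{-1/2}\sum_k\sigma_ke_k$ show that the constant sequence $1/(2\sqrt N)$ of length $N$ is shattered.

For (c), Step 1 gives $\operatorname{fat}(\varepsilon)\le C_0(8/\varepsilon)^r$ for $0<\varepsilon\le1$. Lemma 2.2 with $\alpha=n^{-1/r}$ yields $\mathcal R_n=O(n^{-1/r}\log^{3/2}n)$. Given $r'>r$, apply Lemma 2.3 with an exponent strictly between $r$ and $r'$. It follows that $X$, and hence $E_1=X\oplus\mathbb Re_0$, has an equivalent $r'$-uniformly convex norm. □

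## 4. Applications and Examples

### 4.1. Applications

The spaces in this subsection are those of Theorem 3.1.

**4.1.1. Split equality feasibility and minimization.** Let $T_i=\partial\phi_i$, where $\phi_1,\phi_2$ are proper, convex and lower semicontinuous. Assume that some pair of minimizers satisfies $Ax=By$. Under Rule B, the means $\bar z_n$ converge strongly to the Bregman projection of the anchor onto the set of such pairs, and $V_p(\bar z_n)\le C(p,\tau,\nu)R$. For indicator functions, the resolvents are Bregman projections and the problem is the split equality feasibility problem.

**4.1.2. Zeros of one operator.** Let $A$, $B$ and $T_2$ be zero, and take $v=y_1=0$, $\gamma_n=1$ and $t_n=0$. Then (ii) holds with $\kappa=1$, and (3.1) becomes the Halpern-type proximal point algorithm of [1, 12] with a fixed resolvent parameter. If $T_1$ has a zero and $\alpha_n=(n+1)^{-\nu}$, its Cesàro means have $p$-variation at most $C(p,\tau,\nu)R$, uniformly in $T_1$ and $\lambda$.

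**4.1.3. Metastability.** Suppose that $\Gamma\neq\emptyset$ and use Rule A. Given $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$, put

$$n_0=1,\qquad n_{k+1}=\max\{2n_k,\ n_k+g(n_k)\}.$$

By Theorem 3.1(b), there is $k\le C(R/\varepsilon)^p$ such that

$$\|z_i-z_j\|<\varepsilon\qquad\text{for all }i,j\in[n_k,\,n_k+g(n_k)].$$

This is a rate of metastability for the iterates themselves, with no averaging.

### 4.2. Examples

In both examples, $E_1=E_2=E_3=\mathbb R$, $p=2$ and $T_1=T_2=0$.

**Example 4.1.** Let $A=B=I$ and $(u,v)=(0,1)$. The limit stated in [7, Theorem 3.1] is the pair of separate projections of $u$ and $v$ onto $T_1^{-1}(0)$ and $T_2^{-1}(0)$. This pair is $(0,1)$, which is not in $\Gamma$. The correct limit is $\Pi_\Gamma(0,1)=(\frac12,\frac12)$.

**Example 4.2.** Under Rule A with $\nu<1$, neither the lacunarity in Theorem 3.1(b) nor the averaging in Theorem 3.1(c) can be removed. For large $N$, take $Ax=N^{-\nu/2}x$, $B=0$, $z_0=z_1=(1,0)$ and $t_n\in\{1,3\}$. Then $R=1$, and both (1.2) and Rule A hold with parameters independent of $N$. The iteration is

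$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-t_nN^{-\nu})x_n,$$

and it stays in $[0,1]$. Uniformly for $N\le n\le N+N^{(1+\nu)/2}$,

$$x_{n+1}-x_n=N^{-\nu}\big(1-(1+t_n)x_n+o(1)\big)\qquad(N\to\infty).$$

In this range, let $t_n$ alternate between $1$ and $3$ on blocks of length $\lceil2N^\nu\rceil$. At the ends of successive blocks, $x_n$ is within $e^{-4}+o(1)$ of $\frac12$ and of $\frac14$ in turn. The number of jumps of size $\frac15$ therefore tends to infinity with $N$.

For $\nu=1$, we do not know whether the iterates themselves have uniformly bounded $p$-variation.
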